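# CONSTRAINED EXTREMA BY COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

> We give a short proof of Vogel's test for a local minimum under one constraint in a Hilbert space. The test applies when the second variation has one simple negative eigenvalue and the rest of its spectrum is positive and bounded away from zero. Letting the Lagrange multiplier vary linearly reduces the sufficiency half to completing a square, and the other half follows from the intermediate value theorem.

Let $I$ and $J$ be real functionals of class $C^2$ near a point $y$ of a real Hilbert space $H$, and suppose that $I'_y+\lambda J'_y=0$ for a number $\lambda$. Put
$$\Delta I=I(y+h)-I(y),\qquad \Delta J=J(y+h)-J(y).$$
We call $y$ a *constrained minimum* if $\Delta I\ge 0$ for all sufficiently small $h$ with $\Delta J=0$. It is *strict* if, among these $h$, only $h=0$ gives equality. Building on work of Maddocks [5], [6], Vogel [10] gave three spectral criteria for deciding whether $y$ is a constrained minimum. His main result is Theorem 2 below. We prove all three, keeping his numbering and stating two hypotheses which he uses tacitly (see Note 1).

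The earlier sufficiency proofs known to us have two stages. The second variation is first shown to be strongly positive on the tangent space $\ker J'_y$, and this bound is then transferred to the curved level set of $J$. In [10] the first stage takes a splitting of $H$ and an estimate of an angle, and the second takes another splitting and an estimate of the transverse component. The stability theory of solitary waves, where the test is known as the Vakhitov–Kolokolov condition, follows the same plan; see Grillakis, Shatah and Strauss [3], Stuart [8], and De Bièvre and Rota Nodari [1, Theorem 3.1 and Proposition 2.3]. The transfer can also be made by adding a large multiple of $(\Delta J)^2$ to the Lagrangian, as in [4] and [8]. The index formula of Tran and Zhou [9] concerns the tangent space alone.

Our proof needs neither stage. We split every increment $h$ in the way that Maddocks [5] and Vogel [10] split tangent vectors, and we subtract the coefficient of that splitting from the multiplier. The resulting Lagrangian has an *unconstrained* minimum at $y$, because its quadratic part is a sum of two positive terms. Multipliers that depend on the point are an old device in optimization, used by Fletcher [2] and, for the purpose of producing true minima, by Solis, Jadhao and Olvera de la Cruz [7]. Our contribution is the particular choice which gives identity (3).

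Let $A$ be the bounded self-adjoint operator representing $I''_y+\lambda J''_y$, let $Q(h)=\langle h,Ah\rangle$, and let $\nabla J$ be the vector representing $J'_y$. Taylor's formula gives, as $h\to0$ in $H$,
$$\Delta I+\lambda\,\Delta J=\tfrac12Q(h)+o(\|h\|^2),\qquad \Delta J=\langle h,\nabla J\rangle+o(\|h\|).\tag{1}$$
Apart from (1), we use only the spectral theorem and the intermediate value theorem.

**Theorem 1.** *If the spectrum $\sigma(A)$ lies in $(c,\infty)$ for some $c>0$, then $y$ is a strict constrained minimum.*

*Proof.* Here $Q(h)\ge c\|h\|^2$, so when $\Delta J=0$, (1) gives $\Delta I\ge(c/2+o(1))\|h\|^2$. $\square$

**Theorem 2.** *Let $\epsilon>0$, and assume that the only point of $\sigma(A)$ in $(-\infty,\epsilon]$ is a simple negative eigenvalue. Since $0\notin\sigma(A)$, we may put*
$$\zeta=A^{-1}\nabla J,\qquad d=Q(\zeta)=J'_y(\zeta).$$
*If $d<0$, then $y$ is a strict constrained minimum. If $d>0$, then $y$ is not a constrained minimum.*

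Let $\varphi$ be an eigenvector for the negative eigenvalue. Both halves of the theorem rest on the expansion
$$Q(h+t\zeta)=Q(h)+2t\langle h,\nabla J\rangle+d\,t^2,\tag{2}$$
which holds for all $h\in H$ and $t\in\mathbf R$ because $A\zeta=\nabla J$.

**Step 1.** If $d<0$, then $y$ is a strict constrained minimum.

*Proof.* The spectral subspace of $A$ for $(\epsilon,\infty)$ is $\varphi^\perp$, so $Q(v)\ge\epsilon\|v\|^2$ for $v\perp\varphi$. As $Q(\zeta)<0$, it follows that $\langle\zeta,\varphi\rangle\neq0$. Hence every $h\in H$ can be written as
$$h=v+\alpha\zeta,\qquad v\perp\varphi,\qquad \alpha=\frac{\langle h,\varphi\rangle}{\langle\zeta,\varphi\rangle}=O(\|h\|).$$
Use $\lambda-\alpha$ as the multiplier. By (1), and then by (2) with $t=-\alpha$,
$$\begin{aligned}\Delta I+(\lambda-\alpha)\,\Delta J&=\tfrac12Q(h)-\alpha\langle h,\nabla J\rangle+o(\|h\|^2)\\&=\tfrac12\bigl(Q(v)+|d|\alpha^2\bigr)+o(\|h\|^2).\end{aligned}\tag{3}$$
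With $m=\min\{\epsilon,\,|d|/\|\zeta\|^2\}>0$ we have
$$Q(v)+|d|\alpha^2\ \ge\ m\bigl(\|v\|^2+\|\alpha\zeta\|^2\bigr)\ \ge\ \tfrac m2\|h\|^2.$$
When $\Delta J=0$, therefore, $\Delta I\ge(m/4+o(1))\|h\|^2$. This proves the first half of the theorem.

The next step is a form of the classical second order necessary condition. It makes no use of the hypothesis on $\sigma(A)$.

**Step 2.** Suppose that $Q<0$ on a closed line segment $S\subset H$, and that $\langle\,\cdot\,,\nabla J\rangle$ is negative at one end of $S$ and positive at the other. Then $y$ is not a constrained minimum.

*Proof.* Take $h=rx$ with $x\in S$ and $r>0$ small. By (1), $\Delta J$ has opposite signs at the two ends of $S$, so it vanishes for some $x=x_r\in S$. For $h=rx_r$, since $S$ is compact, (1) gives
$$\Delta I\le\tfrac12r^2\max_SQ+o(r^2).$$
This is negative for all small $r$, and $rx_r\to0$ as $r\to0$.

**Step 3.** If $d>0$, then such a segment exists.

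*Proof.* By (2), the graph of $p(t)=Q(\varphi+t\zeta)$ is a parabola opening upward, with slope $p'(t)=2\langle\varphi+t\zeta,\nabla J\rangle$. Its least value is at most $p(0)=Q(\varphi)<0$. On a short interval $[a,b]$ centered at its minimum point we thus have $p<0$ and $p'(a)<0<p'(b)$. Step 2 now applies to $S=\{\varphi+t\zeta:a\le t\le b\}$, and Theorem 2 is proved. $\square$

**Theorem 3.** *Assume that $\nabla J\ne0$. If $\sigma(A)$ contains two distinct negative numbers, or if $A$ has a multiple negative eigenvalue, then $y$ is not a constrained minimum.*

*Proof.* In either case the spectral subspace of $A$ for $(-\infty,0)$, on which $Q$ is negative definite, has dimension at least two. It therefore contains a vector $\eta\perp\nabla J$ with $Q(\eta)<0$. For small $\delta>0$, $Q$ is negative on the segment $\{\eta+t\nabla J:|t|\le\delta\}$. At its ends $\langle\,\cdot\,,\nabla J\rangle$ equals $\pm\delta\|\nabla J\|^2$, so Step 2 applies. $\square$

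**Note 1.** The proofs in [10] use the simplicity of the eigenvalue in Theorem 2 and the condition $\nabla J\neq0$ in Theorem 3. Neither can be dropped, as one sees by taking $H=\mathbf R^2$, $y=0$ and $\lambda=0$. For $I=-x_1^2-x_2^2$ and $J=x_1$, the spectrum is one double negative eigenvalue and $d=-\frac12$, yet $y$ is a strict constrained maximum. For $I=-x_1^2-2x_2^2$ and $J=x_1^2+x_2^2$ there are two negative eigenvalues, yet $y$ is a constrained minimum, being the only point of its level set. Also, when $d=0$ in Theorem 2 the second derivatives do not decide the question: both outcomes occur for $I=x_1x_2\pm x_1^4$ and $J=x_2$.

**Note 2.** Step 1 extends to several $C^2$ constraints $J_1,\dots,J_n$, the problem studied in [11]. Suppose that $I+\sum\mu_iJ_i$ is stationary at $y$, and let $A$ and $Q$ come from its second derivative. Assume that, for some $\epsilon>0$, the spectral subspace $N$ of $A$ for $(-\infty,\epsilon]$ is finite dimensional. Assume also that $Q$ is negative definite on a subspace $Z$ with $\dim Z=\dim N$ and $AZ\subset\operatorname{span}\{\nabla J_i\}$. Then $y$ is a strict minimum subject to the $n$ constraints, in the same local sense as above.

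Indeed, $Z\cap N^\perp=\{0\}$, so orthogonal projection maps $Z$ isomorphically onto $N$. Hence $h=v+z$ with $v\in N^\perp$, $z\in Z$ and $\|z\|=O(\|h\|)$. Choose linear forms $\alpha_i$ on $Z$ with $Az=\sum\alpha_i(z)\nabla J_i$. In place of (3) we get
$$\begin{aligned}\Delta I+\sum_i\bigl(\mu_i-\alpha_i(z)\bigr)\Delta J_i&=\tfrac12Q(h)-\langle h,Az\rangle+o(\|h\|^2)\\&=\tfrac12\bigl(Q(v)-Q(z)\bigr)+o(\|h\|^2).\end{aligned}$$
Since $Z$ is finite dimensional, $Q(v)-Q(z)\ge m(\|v\|^2+\|z\|^2)\ge\frac m2\|h\|^2$ for some $m>0$, and the claim follows.
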